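\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tnm}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Learning with Nonlinear Model Classes from Linear Samples:\\ A Proof without Chaining}
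\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adcock, Cardenas and Dexter proved a learning guarantee for least squares over a nonlinear model class from independent, vector-valued linear measurements. It bounds the sufficient number of measurements in terms of the variation of the class and an entropy integral. Their proof relies on Dudley's inequality, a self-bounding argument and Talagrand's concentration inequality. We give a short proof that uses none of these. We count the measurements that exceed a given level, using a covering at a single scale, and then average over the level. The only probabilistic inequalities needed are those of Jensen and Markov. The proof gives the guarantee in its full generality, and under a weaker measurement condition: the squared entropy integral $(\int \sqrt{\log \cN(t)} \D t)^2$ can be replaced by $\int t \log \cN(t) \D t$.
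\end{abstract}

\section{Introduction}\label{s:intro}

Function regression, matrix sketching and compressed sensing all ask for an approximation to an unknown object, taken from a prescribed model class and computed from random linear data. Adcock, Cardenas and Dexter \cite{ACD} treat these problems with one theorem. It allows an arbitrary model class inside a finite-dimensional space, and measurements that may be vector-valued, differently distributed and partly deterministic. Its proof shows that the empirical norm concentrates uniformly around its mean, which requires substantial tools from the theory of empirical processes. Recovery, however, only needs the empirical norm to be bounded below by a constant multiple of its mean. This suggests a question: \textit{can such a lower bound be proved directly, with no increase in the number of measurements?}

We show that it can. The argument has three steps:
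\begin{enumerate}[(i)]
\item compare the sample with an independent copy, giving the two unequal weights;
\item for a fixed level $t$, compare the numbers of measurements of size at least of order $t$ in the two samples, using coverings of radius proportional to $t$;
\item average over $t$, which turns these counts into sums of squares.
\end{enumerate}

\subsection{The framework}\label{s:setup}

We work in the setting of \cite{ACD}, which has the following components.
\begin{itemize}
\item The target $x$ lies in a seminormed linear subspace $\bbX_0$ of a separable Hilbert space $\bbX$. The \textit{model class} $\bbU$ is a nonempty subset of a finite-dimensional subspace of $\bbX_0$.
\item The \textit{sampling operators} $A_i \sim \cA_i$, $i = 1,\ldots,m$, are independent random bounded linear maps from $\bbX_0$ to Hilbert spaces $\bbY_i$. We write $\bar{A} = (A_1,\ldots,A_m) \sim \bar{\cA}$. A norm with no subscript is that of the relevant $\bbY_i$.
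\item The empirical seminorm and its mean-square counterpart are given by
\[
\nm{v}^2_{\bar{A}} = \frac1m \sum_{i=1}^m \nm{A_i v}^2, \qquad \tnm{v}^2_{\bbX} = \bbE \nm{v}^2_{\bar{A}}.
\]
We assume \textit{nondegeneracy}: for some $0 < \alpha \leq \beta < \infty$,
\begin{equation}\label{nondeg}
\alpha \nm{v}^2_{\bbX} \leq \tnm{v}^2_{\bbX} \leq \beta \nm{v}^2_{\bbX}, \quad \forall v \in \bbX_0.
\end{equation}
\item The data are $b_i = A_i x + e_i$. The \textit{noise level} $\eta$ and the \textit{residual} $R$ are
\[
\eta = \Big( \frac1m \sum_{i=1}^m \nm{e_i}^2 \Big)^{1/2}, \qquad R(u) = \Big( \frac1m \sum_{i=1}^m \nm{b_i - A_i u}^2 \Big)^{1/2}.
\]
\end{itemize}
Given $\gamma, \theta \geq 0$, we call $\hat{x} \in \bbU$ a \textit{$\gamma$-minimizer} if
\begin{equation}\label{gamma-min}
R(\hat{x}) \leq \inf_{u \in \bbU} R(u) + \gamma,
\end{equation}
and we then call its truncation $\check{x} = \min\{1, \theta / \nm{\hat{x}}_{\bbX}\} \hat{x}$ a \textit{$(\gamma,\theta)$-minimizer}. See Remark \ref{r:gamma} for the normalization of $\gamma$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

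\subsection{Contributions}

Our contribution is a self-contained proof of the main theorem of \cite{ACD}, the `General result' in \S 4.1 of that paper. We restate it, with an additional and weaker measurement condition, as Theorem \ref{t:main}. The following special case shows its form. Here $\Delta \bbU = \bbU - \bbU$, $\Delta^2 \bbU = \Delta(\Delta \bbU)$, $S(\cdot)$ denotes normalization to the unit sphere, $\cN$ is a covering number, and the \textit{variation} $\Phi(K;\bar{\cA})$ is the largest squared size of a random measurement of an element of $K$. Precise definitions are in \S \ref{s:concepts}.

\begin{theorem}[Simplified version]\label{t:simple}
Suppose that $\alpha = \beta = 1$ and that $\Delta \bbU$ is a cone. Let $0 < \epsilon < 1$ and $\tau_0^2 = \Phi(S(\Delta \bbU);\bar{\cA}) / \Phi(S(\Delta^2 \bbU);\bar{\cA})$. If
\[
m \gtrsim \Phi(S(\Delta \bbU);\bar{\cA}) \cdot \left[ \int_0^{1/2} t \log \cN(S(\Delta \bbU), \nm{\cdot}_{\bbX}, \tau_0 t) \D t + \log(1/\epsilon) \right],
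\]
then every $(0,\theta)$-minimizer $\check{x}$ with $\theta \geq \nm{x}_{\bbX}$ satisfies
\[
\bbE \nm{x - \check{x}}^2_{\bbX} \lesssim \inf_{u \in \bbU} \nm{x-u}^2_{\bbX} + \theta^2 \epsilon + \eta^2.
\]
\end{theorem}

The proof in \cite[\S 8]{ACD} follows the route of Rudelson and Vershynin \cite{RV}. It symmetrizes, applies Dudley's inequality to a random metric, estimates that metric by H\"older's inequality and solves a self-bounding inequality for the expected deviation. A separate argument, given in \cite{ACDconf} and based on Talagrand's inequality, then controls the failure probability. We replace all of this with one exponential moment bound, Lemma \ref{l:swap}, which comes down to the inequality $\E^{1/3} + \E^{-2/3} < 2$. Chaining does not reappear in another form: coverings at different scales are never compared, and there is no union bound over scales.

\subsection{Related work}

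The individual devices in the proof are known. That lower bounds on the empirical norm can replace two-sided concentration in learning is the theme of Mendelson's work \cite{Men}, and it is noted in \cite[\S 8.1]{ACD} that the deterministic error bound uses only the lower inequality. Our passage from that inequality to the expected error (\S \ref{s:recovery}) is the argument of \cite{ACD}.

Random swapping with a second sample goes back to Vapnik and Chervonenkis \cite{VC}. Weighting the two samples unequally is a form of offset, or shifted, symmetrization \cite{LRS,ZH}. Thresholding the elements of a covering halfway across a margin is taken from Bartlett's margin bounds \cite{Bar}. Cortes, Mohri and Suresh \cite{CMS} prove relative-deviation versions of those bounds and pass from thresholds to real-valued losses, using one margin for all thresholds and an $\ell^\infty$ covering number.

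The closest earlier arguments are those of Bourgain \cite{Bou} and of Haviv and Regev \cite{HR} for subsampled Fourier matrices, which also avoid Dudley's inequality. From them we take the ideas of matching the accuracy of a covering to the size of the measurements it is used for, and of discarding a few badly approximated measurements. See \cite{BDJR} for an extension to Riesz systems, and \cite[\S 4]{DKT} for related discretization theorems based on entropy in the uniform norm. Recently, Burstein, Iosevich and Krause \cite{BIK} combined amplitude levels with a second sample and an entropic descent argument to improve the Fourier bounds further. We do not recover their improvement. The proofs in \cite{Bou,HR,BDJR,BIK} give two-sided estimates on subsets of an $\ell^1$-ball, and assemble an approximation from several levels at once.

What we add is the observation that, for a lower bound, each level can be treated in isolation and the levels can then be merged by Jensen's inequality. This is what makes the proof short, and it applies directly to the sample-dependent entropy integrals of \cite{ACD}.

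\subsection{Outline}

We define the variation and the entropy integrals in \S \ref{s:concepts}, state the theorem in \S \ref{s:main} and prove it in \S \ref{s:proof}.

\section{Key concepts}\label{s:concepts}

Apart from the integral $H_q$, the notions in this section are those of \cite{ACD}.

\subsection{Normalized sets and variation}

For $K \subseteq \bbX_0$, let $\Delta K = K - K$ and
\[
S(K) = \{ v / \nm{v}_{\bbX} : v \in K \setminus \{0\} \}, \qquad \widetilde{S}(K) = \{ v / \tnm{v}_{\bbX} : v \in K \setminus \{0\} \}.
\]
Let $\cI$ be the set of indices $i$ for which $A_i$ is not almost surely constant.

\begin{definition}[Variation]
The \textit{variation} $\Phi(K;\bar{\cA})$ is the least $\Phi \in [0,\infty]$ such that, almost surely, $\nm{A_i v}^2 \leq \Phi$ for all $v \in K$ and $i \in \cI$.
\end{definition}

From now on, $\bbV$ denotes a subset of a finite-dimensional subspace of $\bbX_0$, and $\Phi < \infty$ is either $\Phi(S(\bbV);\bar{\cA})$ or any upper bound for it. We set
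\begin{equation}\label{T-def}
T = \widetilde{S}(\bbV), \qquad \upsilon = \sqrt{\Phi/\alpha}, \qquad \tau = \sqrt{\Phi / \Phi(S(\Delta T);\bar{\cA})},
\end{equation}
ignoring the trivial case $T = \emptyset$. By \eqref{nondeg}, almost surely,
\begin{equation}\label{bounded}
\nm{A_i u} \leq \upsilon, \quad \forall u \in T,\ i \in \cI.
\end{equation}

\subsection{Covering numbers and entropy integrals}

For a seminorm $p$, the \textit{covering number} $\cN(T,p,r)$ is the least size of a set $C \subseteq T$ such that every $u \in T$ satisfies $p(u-v) \leq r$ for some $v \in C$. For $q \geq 1$, let
\[
\nm{v}_{q,\bar{A}} = \Big( \frac{1}{|\cI|} \sum_{i \in \cI} \nm{A_i v}^{2q} \Big)^{\frac{1}{2q}}, \qquad N_{q,\bar{A}}(t) = \cN(T, \nm{\cdot}_{q,\bar{A}}, \upsilon t).
\]
(If $\cI$ is empty, this seminorm is taken to be zero.) The entropy integrals of \cite{ACD} are
\[
J_q = \esssup_{\bar{A} \sim \bar{\cA}} \int_0^{1/2} \sqrt{\log(2 N_{q,\bar{A}}(t))} \D t, \qquad
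J = \int_0^{1/2} \sqrt{\log(2 \cN(T, \tnm{\cdot}_{\bbX}, \tau t))} \D t.
\]
Our proof leads instead to
\[
H_q = \esssup_{\bar{A} \sim \bar{\cA}} \int_0^{1/2} t \log N_{q,\bar{A}}(t) \D t.
\]

\section{Main result}\label{s:main}

\begin{theorem}[General guarantee]\label{t:main}
In the setting of \S \ref{s:setup} and \S \ref{s:concepts}, let $x^* \in \bbX_0$ be such that $\bbU - \{x^*\} \subseteq \bbV$, and let $0 < \epsilon < 1$. Assume one of the following:
\begin{enumerate}[(a)]
\item $m \geq 3500 \cdot \upsilon^{2 + 2/q} \cdot [ J_q^2 + \log(2/\epsilon) ]$ for some $q \geq 1$;
\item $m \geq 3500 \cdot \upsilon^2 \cdot [ J^2 + \log(2/\epsilon) ]$;
\item $m \geq 12 \cdot \upsilon^2 (4\upsilon)^{2/q} \cdot [ 36 H_q + \log(1/\epsilon) ]$ for some $q \geq 1$.
\end{enumerate}
Then, for all $x \in \bbX_0$, $\theta \geq \nm{x}_{\bbX}$ and $\gamma \geq 0$, every $(\gamma,\theta)$-minimizer $\check{x}$ satisfies
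\begin{equation}\label{err-bd}
\bbE \nm{x - \check{x}}^2_{\bbX} \lesssim \frac{\beta}{\alpha} \Big( \nm{x - x^*}^2_{\bbX} + \inf_{u \in \bbU} \nm{x-u}^2_{\bbX} \Big) + \theta^2 \epsilon + \frac{\gamma^2}{\alpha} + \frac{\eta^2}{\alpha}.
\end{equation}
\end{theorem}

The main theorem of \cite{ACD} is the case $\bbV = \bbU - \{x^*\}$, $\Phi = \Phi(S(\bbV);\bar{\cA})$, under condition (a) or (b). It is stated there with the larger noise term $\sum_i \nm{e_i}^2 = m \eta^2$ in place of $\eta^2$.

Each of (a) and (b) implies (c), and the difference can be a logarithmic factor. For example, if $\log N_{q,\bar{A}}(t)$ is of order $B / \max\{t,t_0\}^2$ with $B \geq 1$ and $0 < t_0 \leq 1/4$, then $J_q^2$ is of order $B \log^2(1/t_0)$, whereas $H_q$ is of order $B \log(1/t_0)$.

\begin{remark}[The normalization of $\gamma$]\label{r:gamma}
Condition \eqref{gamma-min} is the property of $\hat{x}$ used in the proof in \cite[\S 8.1]{ACD}. The definition printed in \cite[\S 3.1]{ACD} is instead $R(\hat{x})^2 \leq \min_{\bbU} R^2 + \gamma$. This implies \eqref{gamma-min} with $\sqrt{\gamma}$ in place of $\gamma$, so Theorem \ref{t:main} covers it, with $\gamma/\alpha$ in place of $\gamma^2/\alpha$. Under the printed definition this change is necessary. Take $\bbX = \bbU = \bbR$, let $A_i$ be multiplication by a random sign, and let $x = x^* = 0$, $\eta = 0$, $\hat{x} = \theta = \sqrt{\gamma}$ and $\epsilon = \gamma$, with $m$ large. The squared error is $\gamma$, while the right-hand side of \eqref{err-bd} is $2\gamma^2$, and $\gamma$ can be arbitrarily small.
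\end{remark}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

The proof concerns the event $E$ that
\begin{equation}\label{lower}
\nm{u}_{\bar{A}} \geq 1/6, \quad \forall u \in T.
\end{equation}
All suprema below are taken over a fixed countable dense subset of $T$, so they are measurable. Since $T$ lies in a finite-dimensional space, the maps $u \mapsto \nm{A_i u}$ are continuous on $T$, and this convention does not affect the quantities $Z$ and $W$ defined below.

\subsection{The lower bound implies the error bound}\label{s:recovery}

\begin{lemma}\label{l:recovery}
If $\bbU - \{x^*\} \subseteq \bbV$, $\theta \geq \nm{x}_{\bbX}$ and $E$ has probability at least $1-\epsilon$, then \eqref{err-bd} holds.
\end{lemma}

\begin{proof}
Fix $u \in \bbU$. We have $\hat{x} - x^* \in \bbV$. Hence, on $E$, by \eqref{nondeg} and \eqref{gamma-min},
\[
\frac{\sqrt{\alpha}}{6} \nm{\hat{x} - x^*}_{\bbX} \leq \nm{\hat{x} - x^*}_{\bar{A}} \leq R(\hat{x}) + R(x^*) \leq \nm{x-u}_{\bar{A}} + \nm{x - x^*}_{\bar{A}} + \gamma + 2\eta.
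\]
The point $\check{x}$ is the projection of $\hat{x}$ onto the centred ball of radius $\theta$, which contains $x$. Therefore $\nm{x - \check{x}}_{\bbX} \leq \min\{ \nm{x - \hat{x}}_{\bbX}, 2\theta \}$. Using the first bound on $E$ and the second on $E^c$, we get
\[
\nm{x - \check{x}}^2_{\bbX} \lesssim \nm{x - x^*}^2_{\bbX} + \frac{1}{\alpha} \Big( \nm{x-u}^2_{\bar{A}} + \nm{x - x^*}^2_{\bar{A}} + \gamma^2 + \eta^2 \Big) + \theta^2 \mathbf{1}_{E^c}.
\]
Now take expectations, apply \eqref{nondeg} and take the infimum over $u$.
\end{proof}

The last display holds for all $(\gamma,\theta)$-minimizers at once, so their nonuniqueness causes no difficulty. It also allows noise that depends on the sample, with $\bbE \eta^2$ in place of $\eta^2$ in \eqref{err-bd}.

\subsection{Comparing two samples}

In the next lemma the operators are fixed. Only the signs $\sigma_i$, which decide whether the $i$th operators of the two samples are swapped, are random.

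\begin{lemma}[Swapping lemma]\label{l:swap}
Let $\upsilon, \rho > 0$ and $q \geq 1$, and let $\bar{A}^+$ and $\bar{A}^-$ be two realizations that satisfy \eqref{bounded}. Write $f_i^{\pm}(u) = \nm{A_i^{\pm} u} / \upsilon$ and $N^{\pm} = N_{q,\bar{A}^{\pm}}$. For independent uniform signs $\sigma_i \in \{+,-\}$, set
\[
Z = \frac13 \sup_{u} \sum_{i \in \cI} \Big( f_i^{-\sigma_i}(u)^2 - 18 f_i^{\sigma_i}(u)^2 \Big).
\]
Then
\begin{equation}\label{swap-bd}
\log \bbE_{\sigma} \E^{Z} \leq \frac43 m \rho^{2q} + 18 \int_0^{1/3} t \log \big( N^+(\rho t) N^-(\rho t) \big) \D t.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: a single level.} Fix $t > 0$ and define
\[
Z_t = \frac13 \sup_{u} \sum_{i \in \cI} \Big( \ind{f_i^{-\sigma_i}(u) > 3t} - 2 \cdot \ind{f_i^{\sigma_i}(u) > t} \Big).
\]
We claim that
\begin{equation}\label{one-level}
\bbE_{\sigma} \E^{Z_t} \leq \E^{h(t)}, \qquad \text{where } h(t) = \frac43 m \rho^{2q} + \log \big( N^+(\rho t) N^-(\rho t) \big).
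\end{equation}
For each $s \in \{+,-\}$, fix an $(\upsilon \rho t)$-covering $C^s$ of $T$ for $\nm{\cdot}_{q,\bar{A}^s}$ of size $N^s(\rho t)$. These two sets do not depend on $\sigma$. Given $u \in T$, choose $v^s \in C^s$ with
\[
\sum_{i \in \cI} f_i^s(u - v^s)^{2q} \leq m (\rho t)^{2q}.
\]
Then $f_i^s(u - v^s) \leq t$ for all but at most $2 m \rho^{2q}$ exceptional pairs $(i,s)$. Put $\xi_i^s = \ind{f_i^s(v^s) > 2t}$. For every nonexceptional pair, the triangle inequality gives
\[
\ind{f_i^s(u) > 3t} \leq \xi_i^s \leq \ind{f_i^s(u) > t}.
\]
Each pair $(i,s)$ occurs exactly once in the expression defining $Z_t$, with coefficient $1/3$ or $-2/3$. Replacing its indicator by $\xi_i^s$ therefore costs at most $2/3$ if the pair is exceptional, and nothing otherwise. Hence
\begin{equation}\label{finite-max}
Z_t \leq \frac43 m \rho^{2q} + \max_{(v^+,v^-) \in C^+ \times C^-} \ \sum_{i \in \cI} \frac{\xi_i^{-\sigma_i} - 2 \xi_i^{\sigma_i}}{3}.
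\end{equation}
For fixed $(v^+,v^-)$, the terms of the last sum are independent. If $\xi_i^+ = \xi_i^-$, the $i$th term is nonpositive. Otherwise it equals $1/3$ or $-2/3$ with equal probability, and
\[
\tfrac12 \big( \E^{1/3} + \E^{-2/3} \big) < \tfrac12 (1.4 + 0.6) = 1.
\]
Thus the exponential of the sum has mean at most one. Exponentiating \eqref{finite-max} and bounding the maximum by the sum over $C^+ \times C^-$ proves \eqref{one-level}.

\medskip\noindent
\textit{Step 2: averaging over the level.} Let $\mu$ be the probability measure on $(0,1/3)$ with density $18t$. For $0 \leq a \leq 1$,
\[
\int \ind{a > 3t} \D\mu(t) = a^2, \qquad \int \ind{a > t} \D\mu(t) \leq 9a^2.
\]
Since $0 \leq f_i^{\pm} \leq 1$ on $T$, this shows that $Z \leq \int Z_t \D\mu(t)$. The right-hand side of \eqref{swap-bd} equals $\int h \D\mu$, and we may assume that it is finite. By Jensen's inequality and \eqref{one-level},
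\[
\bbE_{\sigma} \exp\Big( Z - \int h \D\mu \Big) \leq \bbE_{\sigma} \exp \Big( \int (Z_t - h(t)) \D\mu(t) \Big) \leq \int \bbE_{\sigma} \E^{Z_t - h(t)} \D\mu(t) \leq 1. \qedhere
\]
\end{proof}

\subsection{A measurement condition for the lower bound}

\begin{theorem}\label{t:lower}
If condition (c) of Theorem \ref{t:main} holds, then $E$ has probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
If $\upsilon < 1/4$, the deterministic measurements already suffice. Indeed, by \eqref{bounded}, almost surely every $u \in T$ satisfies
\[
\nm{u}^2_{\bar{A}} \geq \frac1m \sum_{i \notin \cI} \nm{A_i u}^2 = 1 - \frac1m \sum_{i \in \cI} \bbE \nm{A_i u}^2 \geq 1 - \upsilon^2 > \frac{1}{36}.
\]
So assume that $\upsilon \geq 1/4$, and set $\rho = (4\upsilon)^{-1/q} \leq 1$.

Draw $\bar{A}^+, \bar{A}^- \sim \bar{\cA}$ and uniform signs $\sigma_1,\ldots,\sigma_m$ independently. Swapping $A_i^+$ and $A_i^-$ preserves the joint law of the two samples. Hence $(A_i^{\sigma_i})_i$ and $(A_i^{-\sigma_i})_i$ are again independent draws from $\bar{\cA}$, and we may take the first to be our sample $\bar{A}$. With $Z$ as in Lemma \ref{l:swap}, averaging over the second gives
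\[
W := \frac{1}{3\upsilon^2} \sup_{u} \sum_{i \in \cI} \Big( \bbE \nm{A_i u}^2 - 18 \nm{A_i u}^2 \Big) \leq \bbE ( Z \mid \bar{A} ).
\]
We apply Lemma \ref{l:swap} conditionally on $\bar{A}^+$ and $\bar{A}^-$. A change of variables shows that $\int_0^{1/3} t \log N^{\pm}(\rho t) \D t \leq \rho^{-2} H_q$ almost surely, and $\frac43 m \rho^{2q} = m/(12\upsilon^2)$. Therefore, by Jensen's inequality,
\begin{equation}\label{mgf}
\bbE \E^{W} \leq \bbE \E^{Z} \leq \exp\Big( \frac{m}{12\upsilon^2} + 36 \rho^{-2} H_q \Big).
\end{equation}
If $E$ fails, some $u \in T$ satisfies
\[
\sum_{i=1}^m \Big( \bbE \nm{A_i u}^2 - 18 \nm{A_i u}^2 \Big) = m \big( 1 - 18 \nm{u}^2_{\bar{A}} \big) > \frac{m}{2}.
\]
The terms with $i \notin \cI$ are nonpositive, so $W > m/(6\upsilon^2)$. By Markov's inequality and \eqref{mgf}, this has probability at most
\[
\exp\Big( 36 \rho^{-2} H_q - \frac{m}{12\upsilon^2} \Big).
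\]
Condition (c) says that $m/(12\upsilon^2) \geq \rho^{-2} [36 H_q + \log(1/\epsilon)]$. Since $\rho \leq 1$, the probability is at most $\epsilon$.
\end{proof}

\subsection{Proof of Theorems \ref{t:main} and \ref{t:simple}}

\begin{proof}[Proof of Theorem \ref{t:main}]
Under (c), combine Theorem \ref{t:lower} with Lemma \ref{l:recovery}. It remains to deduce (c) from each of the other conditions.

\medskip\noindent
\textit{Condition (a).} The function $g(t) = \sqrt{\log(2 N_{q,\bar{A}}(t))}$ is nonincreasing, so $t g(t) \leq G(t) := \int_0^t g$. Hence
\[
\int_0^{1/2} t g(t)^2 \D t \leq \int_0^{1/2} G(t) g(t) \D t = \tfrac12 G(1/2)^2.
\]
This gives $H_q \leq J_q^2/2$. Since $4^{2/q} \leq 16$ and $12 \cdot 16 \cdot 18 = 3456$, the right-hand side of (c) is at most
\begin{equation}\label{c-bound}
3456 \cdot \upsilon^{2 + 2/q} \cdot [ J_q^2 + \log(2/\epsilon) ].
\end{equation}
Thus (a) implies (c).

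\medskip\noindent
\textit{Condition (b).} By \eqref{nondeg} and \eqref{T-def}, almost surely $\nm{A_i(u-v)} \leq (\upsilon/\tau) \tnm{u-v}_{\bbX}$ for all $u,v \in T$ and $i \in \cI$. Consequently,
\begin{equation}\label{cover-compare}
N_{q,\bar{A}}(t) \leq \cN(T, \tnm{\cdot}_{\bbX}, \tau t), \quad \forall t > 0,\ q \geq 1.
\end{equation}
(If $\Phi(S(\Delta T);\bar{\cA})$ is $0$ or $\infty$, this is immediate: the left-hand side is $1$ or the right-hand side is $|T|$, respectively.) Hence $J_q \leq J$ for every $q$. Choose $q$ so large that $3456 \, \upsilon^{2/q} \leq 3500$. Then \eqref{c-bound} shows that (b) implies (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:simple}]
Take $\bbV = \Delta \bbU$. As this set is a cone, $T = S(\Delta \bbU) \subseteq \Delta \bbU$. Hence $\Delta T \subseteq \Delta^2 \bbU$ and $\tau \geq \tau_0$. Choose $q$ with $(4\upsilon)^{2/q} \leq 2$. By \eqref{cover-compare}, the hypothesis implies (c). Now apply Theorem \ref{t:main} and take the infimum over $x^* \in \bbU$.
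\end{proof}

\begin{remark}[Two-sided estimates]
As an intermediate step, \cite{ACD} proves that $|\nm{u}^2_{\bar{A}} - 1| \leq \delta$ on $T$, with a number of measurements proportional to $\delta^{-2}$. We bypass that estimate and do not reprove it. It is not part of the learning guarantee, because Lemma \ref{l:recovery} needs upper bounds on the empirical norm only in expectation and only for the two fixed vectors $x - u$ and $x - x^*$. Nondegeneracy supplies these.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{ACD}
B.~Adcock, J.~M. Cardenas, and N.~Dexter.
A unified framework for learning with nonlinear model classes from arbitrary linear samples.
arXiv:2311.14886. Extended version of \cite{ACDconf}.

\bibitem{ACDconf}
B.~Adcock, J.~M. Cardenas, and N.~Dexter.
A unified framework for learning with nonlinear model classes from arbitrary linear samples.
In \textit{International Conference on Machine Learning}, 2024.

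\bibitem{Bar}
P.~L. Bartlett.
The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network.
\textit{IEEE Trans. Inform. Theory}, 44(2):525--536, 1998.

\bibitem{Bou}
J.~Bourgain.
An improved estimate in the restricted isometry problem.
In \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, pages 65--70. Springer, 2014.

\bibitem{BDJR}
S.~Brugiapaglia, S.~Dirksen, H.~C. Jung, and H.~Rauhut.
Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs.
arXiv:2005.06994, 2020.

\bibitem{BIK}
W.~Burstein, A.~Iosevich, and B.~Krause.
Fourier ratio and restricted isometry via entropic descent.
arXiv:2609.22568, 2026.

\bibitem{CMS}
C.~Cortes, M.~Mohri, and A.~T. Suresh.
Relative deviation margin bounds.
arXiv:2006.14950, 2020.

\bibitem{DKT}
F.~Dai, E.~Kosov, and V.~Temlyakov.
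A survey of sampling discretization of integral and uniform norms.
arXiv:2603.02459, 2026.

\bibitem{HR}
I.~Haviv and O.~Regev.
The restricted isometry property of subsampled Fourier matrices.
arXiv:1507.01768, 2015.

\bibitem{LRS}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \textit{Conference on Learning Theory}, 2015.

\bibitem{Men}
S.~Mendelson.
Learning without concentration.
\textit{J. ACM}, 62(3), Article 21, 2015.

\bibitem{RV}
M.~Rudelson and R.~Vershynin.
On sparse reconstruction from Fourier and Gaussian measurements.
\textit{Comm. Pure Appl. Math.}, 61(8):1025--1045, 2008.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\textit{Theory Probab. Appl.}, 16(2):264--280, 1971.

\bibitem{ZH}
N.~Zhivotovskiy and S.~Hanneke.
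Localization of VC classes: beyond local Rademacher complexities.
\textit{Theoret. Comput. Sci.}, 742:27--49, 2018.

\end{thebibliography}

\end{document}
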